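\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{algorithm}{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\BQP}{\mathsf{BQP}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\vv}[1]{|#1\rangle\!\rangle}

\title{A complexity dichotomy for two-level parametric gates\\ in adaptive Clifford networks with few trainable layers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Neural Tangent Kernel (NTK) of a quantum neural network built from Clifford gates and uniformly initialized Pauli rotations can be estimated classically, because a Pauli rotation is a Clifford gate at four angles. We replace the Pauli generator by any fixed few-qubit Hamiltonian with eigenvalues $\pm1$. Our networks have independent uniform angles and polylogarithmically many parametric layers, separated by Clifford circuits with measurements and classical feedforward. For them we prove a dichotomy. If the parametric gate is Clifford at some nonzero angle, then the NTK, and the model function at a typical initialization, can be estimated to inverse-polynomial precision in classical quasi-polynomial time. Otherwise, estimating the NTK is $\BQP$-complete already with one parametric layer, and predicting the output of the trained wide network is $\BQP$-hard. The algorithm covers controlled-phase and exchange gates, and extends to controlled rotations and Givens rotations. It rests on a hypercontractive inequality that confines most of the Fourier weight of any circuit with few parametric layers to a small explicit set. For doubly controlled phases, double excitations and rotations slightly tilted from a Pauli axis, the hardness also holds for unitary networks of polynomial depth, without feedforward.
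\end{abstract}

\tableofcontents

\section{Introduction}

A quantum neural network produces its prediction $f_\theta(x)$ as the expectation value of an observable after a circuit that depends on an input $x$ and on trainable angles $\theta$. Such a model is useful only if it can be trained, and it needs a quantum computer only if it cannot be simulated. There is growing evidence that these two requirements are in tension \cite{cerezo}.

Wide networks are a natural place to examine this tension, since their training is understood. Under suitable bounds on the light cones, the trained model converges to a Gaussian process \cite{girardi,quantitative}. As in the classical theory \cite{jacot}, its mean is determined by the training data and by the analytic Neural Tangent Kernel (NTK)
\begin{equation}\label{eq:K}
K(x,x')=\E_\theta\,\nabla_\theta f_\theta(x)^T\,\nabla_\theta f_\theta(x')\,,
\end{equation}
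where the expectation is over the initialization.

Melchor Hernandez, Pastorello and De Palma \cite{source} proved that $K$ can be estimated in classical polynomial time when the fixed gates are Clifford, the angles are independent and uniform, and the parametric gates are generated by Pauli operators. Their proof replaces each uniform angle by a random multiple of $\pi/2$, where the gate is Clifford. They asked whether broader classes of circuits are simulable, and which architectures can still give a quantum advantage.

Many parametric gates in use are not Pauli rotations. A controlled phase, for instance, is Clifford at only two angles, and two angles do not reproduce the average \eqref{eq:K}. A generic gate is Clifford only at the angle zero. This leaves open whether the four Clifford angles are a convenience of one proof or the cause of the classical simulability.

\subsection{Our contribution}

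Let $G\ne\pm I$ be a Hermitian operator on a fixed number of qubits with $G^2=I$. We call it a \emph{two-level generator}. A \emph{Clifford point} is an angle $\theta\in[0,2\pi)$ at which $e^{-i\theta G/2}$ is a Clifford gate, and $\nu(G)$ is the number of Clifford points.

We consider networks with $L$ parametric gates arranged in $D$ layers, each gate having its own uniform angle. Between the layers we allow Clifford circuits of any polynomial size, with measurements and classical feedforward, that depend arbitrarily on $x$. We call these \emph{adaptive Clifford networks}. Our main result is that a single nonzero Clifford point separates the easy gates from the hard ones.

\begin{thm}[Informal statement of Theorems \ref{thm:points}, \ref{thm:alg} and \ref{thm:hard}]\label{thm:inf1}
Every two-level generator has $\nu(G)\in\{1,2,3,4\}$. For adaptive Clifford networks with independent uniform angles, the following hold.
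\begin{enumerate}
\item[(a)] If $\nu(G)\ge2$, the NTK can be estimated classically with precision $\epsilon$ in time $(2L)^{O(D^2\log(L/\epsilon))}$, up to a factor polynomial in the size of the network. This is quasi-polynomial for polylogarithmic $D$ and inverse-polynomial $\epsilon$.
\item[(b)] If $\nu(G)=1$, estimating the NTK with constant precision is $\BQP$-complete, already for $D=1$. Predicting the output of the trained wide network is $\BQP$-hard.
\end{enumerate}
\end{thm}

Thus, unless quantum computers can be simulated in randomized quasi-polynomial time, the NTK of networks with polylogarithmically many layers can be estimated in such time \emph{if and only if} $\nu(G)\ge2$. The method of Ref.~\cite{source} applies when $\nu(G)\ge3$, which we show to happen for only two generators up to Clifford conjugation. The case $\nu(G)=2$ contains the controlled-phase and exchange gates, and needs a different method.

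For several gates we can remove the feedforward, so that the generator is the only change to the model of Ref.~\cite{source}.

\begin{thm}[Informal statement of Theorem \ref{thm:unitary}]
The hardness in Theorem \ref{thm:inf1}(b) holds for unitary networks of polynomial depth if the parametric gate is a doubly controlled phase or a double excitation, or if $G$ is sufficiently close to a Pauli operator without being equal to it.
\end{thm}

In particular, an arbitrarily small fixed tilt of the rotation axis turns the classical kernel of Ref.~\cite{source} into a $\BQP$-complete one.

The algorithm relies on a property of quantum circuits that does not involve the Clifford group.

\begin{thm}[Informal statement of Theorem \ref{thm:fourier} and Lemma \ref{lem:core}]
Consider $D$ layers of two-level gates with independent uniform angles, separated by arbitrary channels, and an observable of norm at most one. All but $\epsilon^2$ of the Fourier weight of $\theta\mapsto f_\theta$ lies on $(2L)^{O(D^2\log(1/\epsilon))}$ frequencies. These frequencies are determined by few-qubit marginals of the circuit averaged over $\theta$.
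\end{thm}

The relevant frequencies need not have low degree: one layer acting on a GHZ state gives $\cos(\theta_1+\dots+\theta_L)$. They are the popular differences between two outcomes of a measurement of the generators. The theorem reduces the second moment \eqref{eq:K} to individual Fourier coefficients. These are first moments, and for them two Clifford points are enough.

\begin{rem}
The classification concerns two-level generators, adaptive networks and polylogarithmic $D$. We do not settle the case $\nu(G)=2$ at larger depth, nor the case of a general $G$ with $\nu(G)=1$ without feedforward. For generators with more levels we give sufficient conditions only. They place controlled rotations and Givens rotations on the side of Theorem \ref{thm:inf1}(a).
\end{rem}

Averages of Pauli-rotation circuits were also reduced to Clifford circuits in Ref.~\cite{heyraud}, and their Fourier series were used for simulation in Refs.~\cite{nemkov,fontana}. Ref.~\cite{angrisani} simulates random circuits of any depth, provided that each layer is invariant under random one-qubit rotations. We assume neither this invariance nor noise. Our hardness proof uses magic state distillation \cite{bravyikitaev,reichardt}. Extracting magic from the Choi state of a noisy gate by postselection is a known technique, which van Dam and Howard \cite{vandam} used to obtain tight thresholds for depolarized one-qubit gates. What we add is the classification of the two-level generators, on any number of qubits, for which it succeeds. Complexity classifications of gates are known for other tasks, such as sampling \cite{bouland} and exact amplitudes \cite{liumeng}.

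\subsection{Outline}
Section \ref{sec:pre} defines the networks and their kernel. Section \ref{sec:res} contains the algorithm and the formal statements, and Section \ref{sec:proofs} their proofs. Section \ref{sec:concl} lists open questions. Appendix \ref{app} collects the inequalities and the fault-tolerance theorems that we quote.

\section{Preliminaries}\label{sec:pre}

\subsection{The Pauli group and the Clifford group}
We label the Hermitian Pauli strings on $k$ qubits as $\sigma_v$, $v\in\F_2^{2k}$, with $\sigma_0=I$. The symplectic form $[u,v]$ is $1$ if $\sigma_u$ and $\sigma_v$ anticommute and $0$ otherwise. A unitary is Clifford if it normalizes the Pauli group, and a stabilizer state is the image of $|0\dots0\rangle$ under a Clifford unitary.

Let $|\Phi\rangle$ consist of $k$ Bell pairs, and put $\vv A=(A\otimes I)|\Phi\rangle$. We call $A$ a \emph{stabilizer operator} if $\vv A$ is a multiple, possibly zero, of a stabilizer state. The part of $A$ that anticommutes with $\sigma_u$ is
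\begin{equation}\label{eq:Au}
A_u=\tfrac12(A-\sigma_uA\sigma_u)\,,\qquad \vv{A_u}=\tfrac12(I-\sigma_u\otimes\bar\sigma_u)\vv A\,.
\end{equation}

\subsection{Assumptions on the architecture}
A \emph{generator} is a Hermitian operator $H=\sum_{a=0}^Wa\,\Pi_a$ on $k$ qubits, with spectral projectors $\Pi_a$. Its parametric gate is $e^{-i\theta H}$. A two-level generator $G$ corresponds to $H=(I+G)/2$ and $W=1$, up to a global phase of the gate. The generators of a network come from a fixed finite list, on which all implicit constants may depend. Their entries are computable in polynomial time.

\begin{defn}\label{def:net}
An \emph{adaptive Clifford circuit} is a sequence of computational-basis measurements, Boolean gates on a classical register that stores the outcomes, and one- and two-qubit Clifford gates, each possibly conditioned on a classical bit. A \emph{layer} is a product of parametric gates with mutually commuting generators.

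An \emph{adaptive Clifford network} starts from $|0^n\rangle$ and alternates $D+1$ adaptive Clifford circuits, which share their classical register and may depend arbitrarily on the input $x$, with $D$ layers. Its model function is
\begin{equation}
f_\theta(x)=\tr(O\rho_{x,\theta})\,,\qquad O=\sum_{i}c_iP_i\,,\qquad \sum_i|c_i|\le1\,,
\end{equation}
where $\rho_{x,\theta}$ is the final state, the $c_i$ are real and the $P_i$ are Pauli strings. The network is \emph{unitary} if it contains no measurements or classical control. Its size $S$ is the total number of qubits, instructions and terms of $O$.
\end{defn}

The normalization of $O$ only fixes the unit of precision. Up to this normalization, the networks of Ref.~\cite{source} are the unitary ones with Pauli generators. Throughout we make the following assumption.

\begin{ass}\label{ass}
Each of the $L$ parametric gates has its own angle, and at initialization the angles are independent and uniform on $[0,2\pi)$.
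\end{ass}

\subsection{The neural tangent kernel and the Fourier expansion}
Let $X$ be the vector of the $d_{\rm train}$ training inputs and $Y$ the vector of their labels, and suppose that $K_{\rm train}=K(X,X^T)$ is invertible. Training follows the gradient flow of $\frac12\|f_\theta(X)-Y\|_2^2$. In the Gaussian-process limit of Refs.~\cite{girardi,quantitative}, the mean of the fully trained model is
\begin{equation}
\mu_\infty(x)=K(x,X^T)\,K_{\rm train}^{-1}\,Y\,.
\end{equation}

A parametric gate acts as
\begin{equation}
e^{-i\theta H}\rho\,e^{i\theta H}=\sum_{v=-W}^We^{-iv\theta}\,\mathcal P_v(\rho)\,,\qquad\mathcal P_v(\rho)=\sum_{a-b=v}\Pi_a\,\rho\,\Pi_b\,.
\end{equation}
Hence $f_\theta(x)=\sum_\omega\hat f_x(\omega)e^{-i\omega\cdot\theta}$, with $\omega\in\{-W,\dots,W\}^L$. The coefficient $\hat f_x(\omega)$ is the value of the network when the $j$-th gate is replaced by $\mathcal P_{\omega_j}$ for every $j$. By Parseval's identity,
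\begin{equation}\label{eq:Kfourier}
K(x,x')=\sum_\omega\|\omega\|_2^2\;\hat f_x(\omega)\,\overline{\hat f_{x'}(\omega)}\,.
\end{equation}

\begin{defn}
The \emph{overlap function} of two probability distributions $p,p'$ on $\{0,\dots,W\}^w$ is
\begin{equation}
s_{p,p'}(\omega)=\sum_{a-b=\omega}\sqrt{p(a)\,p'(b)}\in[0,1]\,.
\end{equation}
We write $s_p=s_{p,p}$.
\end{defn}

For each layer $\ell$, let $p_\ell$ be the joint distribution of the eigenvalues of its generators in the state that enters the layer, averaged over the earlier angles. The \emph{outcome distribution} of the circuit is the product $p=p_1\otimes\dots\otimes p_D$ on $\{0,\dots,W\}^L$.

\section{Our results}\label{sec:res}

\subsection{Clifford points}

\begin{thm}\label{thm:points}
Let $G$ be a two-level generator. Then
\begin{itemize}
\item $\nu(G)=4$ if $\pm G$ is a Pauli string;
\item $\nu(G)=3$ if $G=(P_1+P_2+P_3)/\sqrt3$, where $P_1,P_2$ are anticommuting Hermitian Pauli operators and $P_3=\pm iP_1P_2$;
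\item $\nu(G)=2$ if $G$ is a Clifford unitary and not a Pauli operator;
\item $\nu(G)=1$ in every other case.
\end{itemize}
\end{thm}

On a given number of qubits, all but finitely many two-level generators therefore have $\nu(G)=1$.

\subsection{A classical algorithm}

\begin{thm}[Fourier concentration]\label{thm:fourier}
For every $W$ there is a constant $\kappa\ge1$ with the following property. Let $f_\theta$ be the expectation value of an observable of norm at most one after $D$ layers separated by arbitrary quantum channels, and let $p$ be the outcome distribution. Under Assumption \ref{ass}, $\hat f(\omega)=0$ whenever $s_p(\omega)=0$, and
\begin{equation}\label{eq:conc}
\sum_{\omega:\,s_p(\omega)>0}|\hat f(\omega)|^2\;s_p(\omega)^{-1/(\kappa D^2)}\le1\,.
\end{equation}
\end{thm}

The algorithm lists the frequencies of large overlap and estimates their coefficients. For $T\subseteq\{1,\dots,L\}$, $a\in\{0,\dots,W\}^T$ and $j\notin T$, we write $p(a)$ for the marginal of $p$ on $T$ and $p^j(a,y)$ for its marginal on $T\cup\{j\}$. Below, $C$ is a sufficiently large constant.

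\begin{algorithm}[Classical approximation of the model function]\label{alg}
Set $\eta=(\epsilon^2/2)^{\kappa D^2}$ and $t=\lfloor C\log(1/\eta)\rfloor$.
\begin{enumerate}
\item Estimate all the marginals of $p$ on at most $t+1$ coordinates with precision $\eta^C/C$. Denote the estimates, clipped to $[0,1]$, by $\tilde p$.
\item For every $T$ with $|T|\le t$ and all $a,b\in\{0,\dots,W\}^T$, add to a set $\Omega$ the following frequency $\omega$. On $T$ it equals $a-b$. For $j\notin T$, $\omega_j$ is a value of $v$ that maximizes
\begin{equation}\label{eq:score}
\sum_{y-z=v}\sqrt{\tilde p^j(a,y)\,\tilde p^j(b,z)}\,.
\end{equation}
\item For every $\omega\in\Omega$, compute an estimate $c_\omega$ of $\hat f_x(\omega)$ with precision $\epsilon/\sqrt{2|\Omega|}$.
\item Return $\tilde f_\theta(x)=\operatorname{Re}\sum_{\omega\in\Omega}c_\omega e^{-i\omega\cdot\theta}$.
\end{enumerate}
\end{algorithm}

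\begin{thm}\label{thm:alg}
Consider an adaptive Clifford network satisfying Assumption \ref{ass}. Suppose that for each of its generators $H$, with spectrum in $\{0,\dots,W_H\}$, the gate $e^{-2\pi iH/\nu_H}$ is Clifford for some integer $\nu_H\ge2W_H$. Let $0<\epsilon,\delta\le1/2$. Each of the following tasks can be performed classically with success probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg} returns $\tilde f$ with $\E_\theta|f_\theta(x)-\tilde f_\theta(x)|^2\le\epsilon^2$ in time
\begin{equation}\label{eq:time}
\poly(S)\,(2L)^{O(D^2\log(1/\epsilon))}\log(1/\delta)\,.
\end{equation}
\item[(b)] $K(x,x')$ can be estimated with precision $\epsilon$ in the time \eqref{eq:time}, with $1/\epsilon$ replaced by $L/\epsilon$. The same holds for $\mu_\infty(x)$, with $1/\epsilon$ replaced by $L\,d_{\rm train}(1+\|Y\|_2)(1+\|K_{\rm train}^{-1}\|)/\epsilon$.
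\item[(c)] If $\nu_H>2W_H$ for every generator, $K(x,x')$ can be estimated with precision $\epsilon$ in time $\poly(S/\epsilon)\log(1/\delta)$, for any $D$.
\end{enumerate}
\end{thm}

\begin{rem}
For a two-level generator the hypothesis is $\nu(G)\ge2$. This includes $G=\mathrm{CZ}$ and $G=\mathrm{SWAP}$. Controlled Pauli rotations and Givens rotations, initialized uniformly over their full period, have $H=I+(P+P')/2$ with commuting Pauli operators $P,P'$. They satisfy the hypothesis with $W_H=2$ and $\nu_H=4$. Part (c) is the argument of Ref.~\cite{source}, and applies to none of these gates.
\end{rem}

\subsection{Hardness}
An \emph{instance} is a Clifford+$T$ circuit $x$ with the promise that its output qubit satisfies $y_x\langle Z\rangle\ge0.99$ for some $y_x\in\{\pm1\}$. Finding $y_x$ is complete for the promise class $\BQP$. The \emph{width-$M$ version} of a network is $M^{-1/2}\sum_{j=1}^Mf_{\theta^{(j)}}(x)$, where the $M$ copies have independent parameters. Its NTK does not depend on $M$.

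\begin{thm}\label{thm:hard}
Let $G$ be a two-level generator with $\nu(G)=1$. There is a constant $\alpha\in(0,1]$ such that, from any instance $x$, one can construct in polynomial time an adaptive Clifford network with generator $G$, one layer and two inputs $x,x_0$, with the following properties under Assumption \ref{ass}.
\begin{enumerate}
\item[(a)] $\E_\theta f_\theta=0$ on both inputs, $K(x_0,x_0)=\alpha^2/4$, and $y_xK(x,x_0)\ge0.9\,\alpha^2/4$. Hence $y_x\mu_\infty(x)\ge0.9$ for the training set $\{(x_0,1)\}$.
\item[(b)] For every $M>\alpha^{-2}$, the gradient flow of the width-$M$ version on this training set converges almost surely. The trained model function at $x$ has mean $\mu_\infty(x)$, and has sign $y_x$ with probability at least $4/5$.
\end{enumerate}
\end{thm}

A quantum computer can estimate $K$ with inverse-polynomial precision by sampling $\theta$ and using the parameter-shift rule. Part (a) therefore makes the estimation of $K$ a $\BQP$-complete problem.

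\begin{thm}\label{thm:unitary}
The conclusions (a) and (b) of Theorem \ref{thm:hard} hold for a unitary network with polynomially many layers in each of the following cases:
\begin{enumerate}
\item[(i)] $G=I-2|1^r\rangle\langle1^r|$ with $r\ge3$;
\item[(ii)] the gate is the double excitation, $H=I+i|1100\rangle\langle0011|-i|0011\rangle\langle1100|$;
\item[(iii)] $G$ is a two-level generator on $k$ qubits with $0<\|G-P_0\|\le\delta_0$ for a Hermitian Pauli operator $P_0$, where $\delta_0>0$ depends only on $k$.
\end{enumerate}
\end{thm}

\section{Proofs}\label{sec:proofs}

\subsection{Preliminary results}

We begin with the properties of stabilizer operators that we need.

\begin{lem}\label{lem:stab}
A unitary is a stabilizer operator if and only if it is Clifford. If $A\neq0$ is a stabilizer operator, then so is every $A_u$, and the nonzero Pauli coefficients of $A$ have a common modulus and are supported exactly on an affine subspace $v_0+V$. If moreover $A$ is Hermitian, the symplectic form vanishes on $V$.
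\end{lem}

\begin{proof}
The first claim is the standard correspondence between Clifford unitaries and maximally entangled stabilizer states. The claim on $A_u$ follows from \eqref{eq:Au}, since Pauli measurements preserve stabilizer states.

The amplitudes of a stabilizer state are supported on an affine subspace, where they are proportional to $i^{\,l}(-1)^{Q}$ with $l$ affine and $Q$ quadratic over $\F_2$ \cite{dehaene}. The basis $\vv{X^aZ^b}$ is a Clifford image of the computational basis, so the coefficients of $A$ on the operators $X^aZ^b$ have this form. If $A$ is Hermitian, such a coefficient is real or imaginary according to the parity of $a\cdot b$. This parity is then an affine function on $v_0+V$. Its polarization, which is the symplectic form, vanishes on $V$.
\end{proof}

The next lemma says that on one coordinate at most one frequency can have an overlap close to one. Put $\gamma=\cos\frac{\pi}{2W+4}<1$.

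\begin{lem}\label{lem:gap}
For distributions $p,p'$ on $\{0,\dots,W\}$, at most one $v$ satisfies $s_{p,p'}(v)>\gamma$.
\end{lem}

\begin{proof}
Regard $\sqrt p$ and $e=\sqrt{p'}$ as unit vectors in $\ell^2(\mathbb Z)$, and let $R$ be the shift. Then $s_{p,p'}(v)=\langle\sqrt p,R^ve\rangle$, so for $v\ne v'$,
\[
s_{p,p'}(v)+s_{p,p'}(v')\le\|R^ve+R^{v'}e\|=\sqrt{2+2\langle e,R^{v-v'}e\rangle}\,.
\]
Here $2\langle e,R^{v-v'}e\rangle$ is the adjacency form of a disjoint union of paths with at most $W+1$ vertices. It is at most $2\cos\frac\pi{W+2}$, so the right-hand side is at most $2\gamma$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:points}}

\begin{prop}\label{prop:class}
Let $G$ be a two-level generator such that every $G_u$ is a stabilizer operator. Then one of the following holds:
\begin{enumerate}
\item[(1)] $G$ is Clifford;
\item[(2)] $G=(P_1+P_2+P_3)/\sqrt3$ as in Theorem \ref{thm:points};
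\item[(3)] $\pm G$ is Clifford-conjugate to $(I-2|1^r\rangle\langle1^r|)\otimes I$ with $r\ge3$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $G=\sum_vg_v\sigma_v$ and let $\Sigma=\{v\ne0:g_v\ne0\}$, which is not empty. Any linearly independent vectors lie in a common set $\{v:[u,v]=1\}$. Applying Lemma \ref{lem:stab} to $G_u$, we find that $|g_v|$ takes a single value $c$ on $\Sigma$, and that
\begin{equation}\label{eq:triple}
v_1,v_2,v_3\in\Sigma\text{ linearly independent}\quad\Longrightarrow\quad v_1+v_2+v_3\in\Sigma\,.
\end{equation}

\emph{Step 1: the support.} Suppose that no three elements of $\Sigma$ sum to zero. By \eqref{eq:triple}, $\Sigma$ is an affine subspace. It avoids $0$, so some $u$ has $[u,v]=1$ on all of $\Sigma$, and $G=g_0I+G_u$. The part of $G^2=I$ that anticommutes with $\sigma_u$ is $2g_0G_u$. Hence $g_0=0$, and $G=G_u$ is a unitary stabilizer operator. This is case (1).

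Otherwise, $V=\Sigma\cup\{0\}$ contains a two-dimensional subspace $E$. Each nonzero $e\in E$ is the sum of the other two, so \eqref{eq:triple} gives $v+e\in\Sigma$ for $v\in\Sigma\setminus E$. Thus $V$ is a union of cosets of $E$. If $v,v'\in V$ lie in distinct nonzero cosets, then $v$, $v'+e$ and $e$ are independent elements of $\Sigma$, and $v+v'\in\Sigma$. Therefore $V$ is a subspace, of some dimension $r\ge2$.

Every hyperplane of $V$ is parallel to the support of some $G_u$, so the symplectic form vanishes on it. If $r\ge3$, any two vectors of $V$ lie in a hyperplane, and the form vanishes on $V$. If $r=2$ and the form does not vanish, then $G=g_0I+c(P_1+P_2+P_3)$ with $P_1,P_2,P_3$ as in case (2). The equation $G^2=I$ then gives $g_0=0$ and $c=1/\sqrt3$.

\emph{Step 2: the commuting case.} After a Clifford conjugation, $G$ is the diagonal operator on $r$ qubits given by a function $F:\F_2^r\to\{\pm1\}$. Its mean is $g_0$, and all its other Walsh coefficients have modulus $c$. For $a\ne0$ let $\Delta_a=\{z:F(z)\ne F(z+a)\}$. The stabilizer operator $\frac12(G-X^aGX^a)$ is diagonal with entries $F\,1_{\Delta_a}$. Hence $\Delta_a$ is an affine subspace, and by Parseval's identity its density is $2^{r-1}c^2$.

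We conclude with the arithmetic familiar from difference sets in $\F_2^r$ \cite{mann}. Since $c$ is rational and $c^2$ is a power of two, $N=1/c$ is a power of two. With $B=|g_0|/c$, the identity $\sum_vg_v^2=1$ reads
\[
(N-B)(N+B)=2^r-1\,.
\]
The rational number $B$ is then an integer, and $B<N\le2^{r-1}$. Also $N^2\ge2^r-1$, so $2^r$ divides $N^2$ and $B^2\equiv1\pmod{2^r}$. It follows that $B=1$ or $B=2^{r-1}-1$.

If $B=1$, then $c^2=2^{-r}$ and each $\Delta_a$ is a hyperplane. Writing $F=(-1)^Q$, all the derivatives $Q(z)+Q(z+a)$ are affine. So $Q$ is quadratic and $G$ is Clifford. If $B=2^{r-1}-1>1$, then $r\ge3$, $c=2^{1-r}$ and $|g_0|=1-2^{1-r}$. Hence $F$ takes one of its two values at exactly one point, which is case (3).
\end{proof}

Now let $\theta\ne0$ be a Clifford point, and put $U=\cos\frac\theta2\,I-i\sin\frac\theta2\,G$. Each $G_u$ is a multiple of $U_u$, so Proposition \ref{prop:class} applies. The Pauli coefficients of $U$ have squared modulus $c^2\sin^2\frac\theta2$ on $\Sigma$, and $\cos^2\frac\theta2+g_0^2\sin^2\frac\theta2$ at $0$. We compare them using Lemma \ref{lem:stab}.

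Case (3) is impossible, since there $|g_0|>c$. In case (2) the support must have four elements, which forces $\theta\in\{2\pi/3,4\pi/3\}$. These two gates permute $P_1,P_2,P_3$ cyclically and are Clifford.

In case (1), $\pi$ is a Clifford point. Suppose that $\theta\ne\pi$. If $g_0\ne0$, then $|g_0|=c$ because $G$ is Clifford, and the coefficient of $U$ at $0$ is too large. If $g_0=0$, both $|\Sigma|$ and $|\Sigma|+1$ are powers of two. Then $\pm G$ is a Pauli string and $\theta\in\{\pi/2,3\pi/2\}$, and these are Clifford points. \qed

\subsection{Proof of Theorem \ref{thm:fourier}}

By adding qubits we may assume that the initial state is pure and that the channels are unitary. This changes neither $f$ nor $p$. A layer of $w$ gates acts as $\sum_ae^{-ia\cdot\theta}\Pi_a$, where now $\Pi_a$, $a\in\{0,\dots,W\}^w$, are the joint spectral projectors of its generators.

The state entering a layer depends on the earlier angles, while $p$ only sees its average. This average controls the first absolute moment of each Fourier coefficient of the layer. We use hypercontractivity to pass to the second moment.

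\subsubsection{Hypercontractivity of one layer}

Fix $q>2$ with $(q-1)(2W)^{1-2/q}\gamma\le1$, which is possible since $\gamma<1$, and put $\kappa=q/(q-2)$. Norms of functions of the angles refer to the uniform measure.

\begin{lem}\label{lem:hyper}
Let $\psi$ be a unit vector, $\psi_\theta=\sum_ae^{-ia\cdot\theta}\Pi_a\psi$, and let $A$ be any operator. Put
\begin{equation}\label{eq:cm}
c(\theta)=\langle\psi_\theta|A|\psi_\theta\rangle\,,\qquad m(\theta)=\tfrac12\big(\|A\psi_\theta\|^2+\|A^\dagger\psi_\theta\|^2\big)\,.
\end{equation}
Then $\|c\|_q^2\le\E\,m$.
\end{lem}

\begin{proof}
We first show that for all distributions $p,p'$ on $\{0,\dots,W\}^w$ and all complex $z_{ab}$,
\begin{equation}\label{eq:hyper}
\Big\|\sum_{a,b}\sqrt{p(a)p'(b)}\;z_{ab}\,e^{-i(a-b)\cdot\theta}\Big\|_q^2\le\sum_{a,b}\sqrt{p(a)p'(b)}\;|z_{ab}|^2\,.
\end{equation}
Let $w=1$, and let $r_v$ be the part of the right-hand side with $a-b=v$. By the Cauchy--Schwarz inequality, the coefficient of frequency $v$ on the left has squared modulus at most $s_{p,p'}(v)\,r_v$. Let $v_0$ maximize $s_{p,p'}$. After multiplication by $e^{iv_0\theta}$, the function becomes $u+h(\theta)$, where $u$ is a constant with $|u|^2\le r_{v_0}$, and $h$ has mean zero and at most $2W$ frequencies. By Lemma \ref{lem:gap}, $\|h\|_2^2\le\gamma\sum_{v\ne v_0}r_v$. Since $\|h\|_\infty^2\le2W\|h\|_2^2$, inequality \eqref{eq:smooth} gives
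\[
\|u+h\|_q^2\le|u|^2+(q-1)(2W)^{1-2/q}\|h\|_2^2\le\sum_vr_v\,.
\]

For $w>1$ we tensorize as in Bonami's inequality \cite{bonami}, conditioning on the first coordinate. Write the function in \eqref{eq:hyper} as $\sum_{a_1,b_1}\sqrt{p(a_1)p'(b_1)}\,Z_{a_1b_1}e^{-i(a_1-b_1)\theta_1}$. Here $Z_{a_1b_1}$ is the analogous function of the remaining angles, built from the conditional distributions. The case $w=1$ and the triangle inequality in $L^{q/2}$ bound its squared norm by $\sum_{a_1,b_1}\sqrt{p(a_1)p'(b_1)}\,\|Z_{a_1b_1}\|_q^2$. Induction gives \eqref{eq:hyper}.

Now take $p(a)=p'(a)=\|\Pi_a\psi\|^2$ and $z_{ab}=\langle e_b|A|e_a\rangle$, where $e_a=\Pi_a\psi/\sqrt{p(a)}$ for $p(a)>0$. These vectors are orthonormal. By $\sqrt{p(a)p(b)}\le\frac12(p(a)+p(b))$ and Bessel's inequality,
\[
\|c\|_q^2\le\tfrac12\sum_ap(a)\big(\|Ae_a\|^2+\|A^\dagger e_a\|^2\big)=\E\,m\,.\qedhere
\]
\end{proof}

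\subsubsection{Comparison of moments over several layers}

\begin{lem}\label{lem:reverse}
Let $\psi_\theta$ be produced from a unit vector by $d\ge0$ layers and arbitrary fixed unitaries. Define $c$ and $m$ by \eqref{eq:cm}. Then
\[
(\E|c|^2)^{1+\kappa d}\le(\E|c|)^2\,(\E\,m)^{\kappa d}\,.
\]
\end{lem}

\begin{proof}
Put $h=|c|^2$, and assume $\E h>0$. Let $\E_j$ average over the angles of layer $j$, and put $h_j=\E_jh$, $m_j=\E_jm$ and $\tau=q/2-1$. Fixing the other layers and absorbing the later unitaries into $A$, Lemma \ref{lem:hyper} gives
\[
\E_jh^{1+\tau}\le m_j^{1+\tau}\,.
\]
Let $\mathbb Q$ be the expectation under the density $h/\E h$. Almost surely under $\mathbb Q$ we have $h>0$ and $m_j\ge h_j>0$. Moreover,
\[
\mathbb Q\Big[\Big(\frac h{h_j}\Big)^\tau\Big(\frac{h_j}{m_j}\Big)^{1+\tau}\Big]\le\frac{\E h_j}{\E h}=1\,,\qquad\mathbb Q\Big[\frac{m_j}{h_j}\Big]\le\frac{\E m}{\E h}\,.
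\]
Since $\kappa=(1+\tau)/\tau$, two applications of Jensen's inequality give
\[
\mathbb Q\log\frac h{h_j}\le\kappa\,\mathbb Q\log\frac{m_j}{h_j}\le\kappa\log\frac{\E m}{\E h}\,.
\]
By the subadditivity of entropy \eqref{eq:ent}, $\mathbb Q\log(h/\E h)\le\kappa d\log(\E m/\E h)$. Finally, again by Jensen's inequality,
\[
\frac{\E|c|}{\sqrt{\E h}}=\mathbb Q\Big[\Big(\frac h{\E h}\Big)^{-1/2}\Big]\ge\Big(\frac{\E h}{\E m}\Big)^{\kappa d/2}.\qedhere
\]
\end{proof}

\subsubsection{Conclusion of the proof}

Fix a layer $\ell$ and the angles of all later layers. Let $\psi_\theta$ be the state entering layer $\ell$, and let $O'$ be the observable evolved back to the end of that layer. As a function of the angles of layer $\ell$, $f$ has at frequency $\beta$ the coefficient
\[
c_\beta=\langle\psi_\theta|A_\beta|\psi_\theta\rangle\,,\qquad A_\beta=\sum_{a-b=\beta}\Pi_bO'\Pi_a\,.
\]
Let $m_\beta$ be given by \eqref{eq:cm} with $A=A_\beta$. Both $\sum_\beta A_\beta^\dagger A_\beta$ and $\sum_\beta A_\beta A_\beta^\dagger$ equal $\sum_a\Pi_aO'^2\Pi_a\le I$. Hence $\sum_\beta m_\beta\le1$.

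Let $\E$ average over the earlier layers, so that $\E\|\Pi_a\psi_\theta\|^2=p_\ell(a)$. For $b=a-\beta$ put
\[
x_a^2=\E\|\Pi_bO'\Pi_a\psi_\theta\|^2\,,\qquad y_a^2=\E\|\Pi_aO'\Pi_b\psi_\theta\|^2\,.
\]
Then $\sum_ax_ay_a\le\frac12\sum_a(x_a^2+y_a^2)=\E m_\beta$. By the Cauchy--Schwarz inequality, $\E|\langle\psi_\theta|\Pi_bO'\Pi_a|\psi_\theta\rangle|$ is at most both $\sqrt{p_\ell(b)}\,x_a$ and $\sqrt{p_\ell(a)}\,y_a$. Taking the geometric mean and summing over $a$,
\[
(\E|c_\beta|)^2\le\Big(\sum_{a-b=\beta}\big(p_\ell(a)p_\ell(b)\big)^{1/4}\sqrt{x_ay_a}\Big)^2\le s_{p_\ell}(\beta)\,\E m_\beta\,.
\]
We insert this in Lemma \ref{lem:reverse} with $d=\ell-1$. Since $1+\kappa d\le\kappa D$ and $s_{p_\ell}\le1$, we obtain
\[
\E|c_\beta|^2\le s_{p_\ell}(\beta)^{1/(\kappa D)}\,\E m_\beta\,.
\]

Let $\omega^{(\ell)}$ be the restriction of $\omega$ to layer $\ell$. Averaging over the later layers and using Parseval's identity, we find that $\hat f(\omega)=0$ if $s_{p_\ell}(\omega^{(\ell)})=0$, and that the remaining frequencies satisfy
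\[
\sum_\omega|\hat f(\omega)|^2\,s_{p_\ell}(\omega^{(\ell)})^{-1/(\kappa D)}\le1\,.
\]
Since $s_p(\omega)=\prod_\ell s_{p_\ell}(\omega^{(\ell)})$, H\"older's inequality with $D$ equal exponents gives \eqref{eq:conc}. \qed

\subsection{Proof of Theorem \ref{thm:alg}}

Here $W$ is the largest of the $W_H$.

\subsubsection{Listing the frequencies}

A frequency of large overlap is determined by a few coordinates. For $a\in\{0,\dots,W\}^T$ with $p(a)>0$, let $p_a$ be the conditional distribution on the other coordinates, and let $p_a^j$ be its $j$-th marginal. Put $\gamma'=(1+\gamma)/2$.

\begin{lem}\label{lem:core}
There is a constant $C_1$, depending only on $W$, with the following property. If $s_p(\omega)\ge\eta$, there are $T$ with $|T|\le C_1\log(1/\eta)$ and $a,b\in\{0,\dots,W\}^T$ such that
\[
a-b=\omega_T\,,\qquad\sqrt{p(a)p(b)}\ge\eta^{C_1}\,,\qquad s_{p_a^j,p_b^j}(\omega_j)>\gamma'\quad\text{for all }j\notin T\,.
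\]
\end{lem}

\begin{proof}
We grow $T$ from the empty set and keep track of
\[
\sigma=s_{p_a,p_b}(\omega_{T^c})\le1\,,\qquad\pi=\sqrt{p(a)p(b)}\,.
\]
Initially $\sigma\ge\eta$ and $\pi=1$. Suppose that the last condition fails at some $j$. Conditioning on this coordinate gives $\sigma=\sum_i\lambda_i\sigma_i$. Here $i$ runs over at most $W+1$ pairs $(y,z)$ with $y-z=\omega_j$. The weights $\lambda_i=(p_a^j(y)p_b^j(z))^{1/2}$ sum to at most $\gamma'$. Extending $(a,b)$ by the pair $i$ changes $(\sigma,\pi)$ into $(\sigma_i,\lambda_i\pi)$.

Put $\xi=(1-\gamma')/(2W+2)$. The terms with $\lambda_i\sigma_i\ge\xi\sigma$ contribute at least $(1+\gamma')\sigma/2$ to the sum. One of them therefore has $\sigma_i\ge\frac{1+\gamma'}{2\gamma'}\sigma$, and we extend $(a,b)$ by it.

Each step multiplies $\sigma$ by at least a constant larger than one, so the process stops with $|T|=O(\log(1/\eta))$. Each step also multiplies $\pi\sigma$ by at least $\xi$. Hence at the end $\pi\ge\eta\,\xi^{|T|}$.
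\end{proof}

Let $s_p(\omega)\ge\eta$, and take $T,a,b$ from Lemma \ref{lem:core}. With exact marginals, the score \eqref{eq:score} equals $\sqrt{p(a)p(b)}\,s_{p_a^j,p_b^j}(v)$. By Lemma \ref{lem:gap}, its value at $v=\omega_j$ exceeds every other value by at least $(\gamma'-\gamma)\eta^{C_1}$. Errors of size $\zeta$ in the marginals change a score by at most $(W+1)\sqrt{2\zeta}$. So, for $C$ large enough, Step 2 adds $\omega$ to $\Omega$. Theorem \ref{thm:fourier} and a count of the triples $(T,a,b)$ give
\begin{equation}\label{eq:tail}
\sum_{\omega\notin\Omega}|\hat f_x(\omega)|^2\le\eta^{1/(\kappa D^2)}=\frac{\epsilon^2}2\,,\qquad|\Omega|\le\big(1+(W+1)^2L\big)^t\,.
\end{equation}

\subsubsection{Estimation of one Fourier coefficient}

We use the simulation by pairs of stabilizer states of Ref.~\cite{seddon}. The hypothesis $\nu_H\ge2W_H$ ensures that it has no overhead per gate.

\begin{lem}\label{lem:coef}
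Under the hypotheses of Theorem \ref{thm:alg}, any $\hat f_x(\omega)$ can be estimated with precision $\zeta$ and failure probability $\delta$ in time $\poly(S/\zeta)\log(1/\delta)$.
\end{lem}

\begin{proof}
Consider a generator $H$. Write $\nu=\nu_H$ and $U=e^{-2\pi iH/\nu}$, and let $j$ be uniform in $\mathbb Z_\nu$. Since $\nu>W_H$, we have $\Pi_a=\E_j\,e^{2\pi ija/\nu}U^j$. For $|v|<W_H$, no other frequency of the gate is congruent to $v$ modulo $\nu$, so
\[
\mathcal P_v(\rho)=\E_j\,e^{2\pi ijv/\nu}\,U^j\rho\,U^{-j}\,.
\]
For $|v|=W_H$, $\mathcal P_v(\rho)$ is a single term $\Pi_a\rho\,\Pi_b$, and we expand the two projectors independently. For larger $|v|$ it vanishes. Thus every nonzero $\mathcal P_v$ is an average of maps $\rho\mapsto V\rho V'^\dagger$, with $V,V'$ Clifford unitaries including their phases.

We store the classical register and an operator $|\phi\rangle\langle\phi'|$, where $\phi,\phi'$ are normalized stabilizer vectors. At a parametric gate we sample $(V,V')$ and apply it. A fixed gate is applied to both vectors. At a measurement with projectors $Q_0,Q_1$, we select the outcome $o$ with probability $\|Q_o\phi\|\,\|Q_o\phi'\|$, record it, and project and renormalize both vectors. These probabilities sum to at most one, and with the remaining probability we output $0$. At the end we output $\langle\phi'|O|\phi\rangle$.

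By linearity the output has mean $\hat f_x(\omega)$, and its modulus is at most one. Every step, with phases, takes polynomial time \cite{bravyi}. Hoeffding's inequality concludes the proof.
\end{proof}

\subsubsection{Precision and running time}

(a) A marginal of $p$ on at most $t+1$ coordinates is a product of at most $t+1$ marginals of the $p_\ell$. Each of these is the zero-frequency coefficient of the network truncated before layer $\ell$, with a projector on at most $k(t+1)$ qubits as observable. This projector has $2^{O(t+1)}=\poly(1/\eta)$ Pauli terms, so Lemma \ref{lem:coef} performs Step 1. It also performs Step 3.

The number of estimates and their inverse precisions are $(2L)^{O(\log(1/\eta))}$, and $\log(1/\eta)=O(D^2\log(1/\epsilon))$. A union bound gives \eqref{eq:time}. By \eqref{eq:tail} and Parseval's identity, the mean square error is at most $\epsilon^2/2+\epsilon^2/2$, and taking the real part does not increase it.

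(b) Run Algorithm \ref{alg} on $x$ and $x'$ with precision $\epsilon'\le1/2$, and insert the Fourier coefficients of the results in \eqref{eq:Kfourier}. Since $\|\omega\|_2^2\le LW^2$ and $\E_\theta f_\theta^2\le1$, the error is at most $3LW^2\epsilon'$.

For $\mu_\infty$, write $d=d_{\rm train}$ and $\Lambda=\|K_{\rm train}^{-1}\|$. Estimate every required entry of $K$ with precision $\zeta\le1/(2d\Lambda)$. The estimated matrix $\tilde K_{\rm train}$ then satisfies $\|\tilde K_{\rm train}^{-1}\|\le2\Lambda$ and $\|\tilde K_{\rm train}^{-1}-K_{\rm train}^{-1}\|\le2d\Lambda^2\zeta$. Since $|K|\le LW^2$, the error on $\mu_\infty(x)$ is at most
\[
2\sqrt d\,\Lambda\,(1+LW^2d\Lambda)\,\|Y\|_2\,\zeta\,.
\]

(c) In the angle of a gate with generator $H$, the function averaged in \eqref{eq:K} has degree at most $2W_H<\nu_H$. Its average over the circle therefore equals its average over the multiples of $2\pi/\nu_H$. By trigonometric interpolation, each derivative at such a point is a fixed linear combination of $\nu_H$ values of $f$ at such points. There the whole network is an adaptive Clifford circuit and can be sampled. Independent runs for $x$ and $x'$ give an unbiased estimator of $K(x,x')$ bounded by $O(L)$. \qed

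\subsection{Proof of Theorem \ref{thm:hard}}

\subsubsection{The averaged gate is universal}

Averaging a two-level gate over its angle gives the channel
\[
\mathcal D(\rho)=\tfrac12\rho+\tfrac12G\rho\,G\,.
\]
We claim that, if $\nu(G)=1$, one use of $\mathcal D$ on a stabilizer state, followed by Pauli measurements, produces with positive probability a state to which Theorem \ref{thm:distill} applies.

Suppose first that some $G_u$ is not a stabilizer operator. Apply $\mathcal D$ to one half of $|\Phi\rangle$, which gives the equal mixture of $\vv I$ and $\vv G$, and measure $\sigma_u\otimes\bar\sigma_u$. By \eqref{eq:Au}, the outcome $-1$ annihilates $\vv I$. It leaves the pure non-stabilizer state proportional to $\vv{G_u}$.

Otherwise Proposition \ref{prop:class} applies. Cases (1) and (2) have $\nu(G)\ge2$, so we are in case (3). After a Clifford conjugation, and with $r-3$ qubits set to $|1\rangle$, $\mathcal D$ applies a CCZ gate with probability $1/2$. Apply it to $|{+}{+}{+}\rangle$, measure $X$ on the first two qubits, and keep the outcome $++$. Since $\langle{+}{+}|\mathrm{CZ}|{+}{+}\rangle=1/2$, the state of the third qubit is proportional to
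\[
\begin{pmatrix}1&1\\1&1\end{pmatrix}+\begin{pmatrix}1&1/2\\1/2&1/4\end{pmatrix}.
\]
It has $\langle X\rangle+\langle Z\rangle=\frac{12}{13}+\frac3{13}>1$. This proves the claim.

Polynomially many attempts can be made in a single layer, and the successful ones can be moved into place by classically controlled swaps. We follow this layer by the circuit of Theorem \ref{thm:distill} for the instance $x$, with total error at most $0.02$ in variation distance. We write the output bit on a qubit that no parametric gate touches.

Let $B_\theta(x)\in[-1,1]$ be the expectation value of $Z$ on this qubit, and put $\bar B=\E_\theta B_\theta(x)$. Since the angles are independent, averaging replaces every gate by $\mathcal D$. Therefore
\begin{equation}\label{eq:block}
y_x\bar B\ge0.9\,.
\end{equation}
For the input $x_0$ we omit all the fixed instructions of this block, so that $B_\theta(x_0)=1$.

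\subsubsection{The kernel}

Choose $u$ with $G_u\ne0$, and put $\alpha=\|\,\vv{G_u}\|^2\in(0,1]$. Add two gates with angles $\varphi,\varphi'$, each acting on one half of its own copy of $|\Phi\rangle$. Let $R,R'$ be the operator $\sigma_u\otimes\bar\sigma_u$ on the two copies. By \eqref{eq:Au}, $\langle R\rangle=1-\alpha+\alpha\cos\varphi$. With the observable $\frac12(R-R')\otimes Z$, the model function is
\[
f(x)=\frac\alpha2\,(\cos\varphi-\cos\varphi')\,B_\theta(x)\,.
\]
It has mean zero on both inputs. Since $f(x_0)$ depends only on $\varphi$ and $\varphi'$, we get $K(x_0,x_0)=\alpha^2/4$ and $K(x,x_0)=\alpha^2\bar B/4$. Thus $\mu_\infty(x)=\bar B$, and (a) follows from \eqref{eq:block}.

\subsubsection{The trained network}

On the training input, the width-$M$ version takes the value
\[
J=\sum_jw_j\,,\qquad w_j=\frac{\alpha}{2\sqrt M}(\cos\varphi_j-\cos\varphi'_j)\,.
\]
The gradient flow has velocity $(1-J)\nabla J$. It moves only the angles $\varphi_j,\varphi_j'$, and it stays on the integral curve of $\nabla J$ through the initial point. Almost surely none of these angles starts at $0$ or $\pi$. Then $J$ increases strictly along the curve from $-\alpha\sqrt M$ to $\alpha\sqrt M>1$, and the flow converges to the unique point of the curve where $J=1$.

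The trained model function at $x$ is $F=\sum_jw_jB_{\theta^{(j)}}(x)$. The limiting weights satisfy $\sum_jw_j=1$ and $\sum_jw_j^2\le1$. They are independent of the variables $B_{\theta^{(j)}}(x)$, which are iid with mean $\bar B$ and variance at most $1-\bar B^2$. Hence $\E F=\bar B$ and
\[
\E(F-y_x)^2\le(1-|\bar B|)^2+1-\bar B^2=2(1-|\bar B|)\le\tfrac15\,.
\]
Markov's inequality gives (b). \qed

\subsection{Proof of Theorem \ref{thm:unitary}}

The last two steps of the previous proof use no measurement. It is therefore enough to build a block satisfying \eqref{eq:block} from Clifford unitaries, fresh qubits and the channel $\mathcal D$. To discard a qubit, we never use it again.

\subsubsection{Multiply controlled phases and double excitations}

In case (i), $\mathcal D$ provides a \emph{random Toffoli gate}, which is applied with probability $1/2$. We show that it can replace the feedforward. Classical bits are stored in computational basis states, so that NOT, XOR and classically controlled Pauli gates are Clifford.

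Let $c$ be a classical bit, $z$ an arbitrary qubit, and $a$ a fresh qubit. Repeat the following round $t$ times, with a fresh qubit $e$ each time:
\[
z\leftarrow z\oplus a\,;\qquad e\leftarrow e\oplus cz\ \text{ with probability }\tfrac12\,;\qquad z\leftarrow z\oplus a\,;\qquad a\leftarrow a\oplus e\,.
\]
The first round in which the Toffoli gate is applied writes $cz$ on $e$ and on $a$. Afterwards $c(z\oplus a)=0$, so the later rounds do nothing. Now discard the qubits $e$. Except with probability $2^{-t}$, the procedure measures $z$ and records the outcome in $a$ if $c=1$, and leaves $z$ untouched with $a=0$ if $c=0$.

For a classical $z$ this is an AND gate. After a Clifford conjugation, it is a measurement of any Pauli operator conditioned on $c$.

To apply $e^{i\pi P/4}$ conditioned on $c$, take an ancilla in $|+\rangle$. Conditioned on $c$, measure $P\otimes Z$ and then $Y$ on the ancilla, obtaining bits $a_1,a_2$. If $c=1$, the data undergo $(I+i(-1)^{a_1+a_2}P)/\sqrt2$ up to a phase. If $c=0$, nothing happens and $a_1=a_2=0$. Applying $P^{a_1\oplus a_2}$ completes the gate.

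Such gates generate the Clifford group up to phases. An adaptive Clifford circuit of size $S$ can thus be reproduced with error $O(S2^{-t})$. Applying this to the block of Theorem \ref{thm:hard}, with error at most $0.02$, gives \eqref{eq:block} and proves (i).

For (ii), CNOT gates from the first qubit to the other three map $|0011\rangle$ to itself and $|1100\rangle$ to $|1011\rangle$. Hence $H-I$ is Clifford-conjugate to $Z\otimes|111\rangle\langle111|$. With the first qubit in a suitable eigenstate of $Z$, the gate is the one of case (i) with $r=3$, up to a phase.

\subsubsection{Tilted Pauli rotations}

Write $G=\sqrt{1-\delta^2}\,P_0+E$, where $\tr(P_0E)=0$ and the Pauli coefficients of $E$ have Euclidean norm $\delta\in(0,\delta_0]$. In what follows, implicit constants depend only on $k$, and channels are compared in diamond norm.

The equation $G^2=I$ gives $\{P_0,E\}=O(\delta^2)$, so the part of $E$ that commutes with $P_0$ is $O(\delta^2)$. For small $\delta_0$, some Pauli string $Q$ anticommuting with $P_0$ therefore has a coefficient $g_Q$ with $|g_Q|=\Theta(\delta)$. Put $P=iP_0Q$, which anticommutes with both $P_0$ and $Q$, and put $G^\pm=\frac12(G\pm PGP)$. Then
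\[
G^+=O(\delta)\,,\qquad P_0G^-=I-iA+O(\delta^2)\,.
\]
Here $A=iP_0E'$, where $E'$ is the part of $E$ that anticommutes with both $P_0$ and $P$. The operator $A$ is Hermitian, and its coefficient on $P$ is $g_Q$.

Place $\mathcal D$ between two $P$ gates controlled by an ancilla in $|+\rangle$. Apply a Hadamard gate to the ancilla, apply $P_0$ controlled by it, and discard it. The resulting channel is
\[
\rho\mapsto\tfrac12\rho+\tfrac12G^+\rho\,G^++\tfrac12(P_0G^-)\rho\,(P_0G^-)^\dagger=\rho-\tfrac i2[A,\rho]+O(\delta^2)\,.
\]
Compose its conjugates by the $4^k/2$ Pauli strings that commute with $P$. At first order only the component of $A$ along $P$ survives. We obtain the gate $e^{-i\vartheta P}$, with $\vartheta=4^{k-1}g_Q$, up to an error $O(\delta^2)$. Repeating it $\lfloor\pi/(8|\vartheta|)\rfloor$ times gives $e^{\mp i\pi P/8}$ up to an error $O(\delta)$. Together with Clifford gates, this is a $T$ gate with error $O(\delta)$.

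For small $\delta_0$, Theorem \ref{thm:threshold}(a) gives a string of output qubits whose iterated majority reproduces the output bit of $x$ with error $0.01$. We dephase and copy this string with exact Clifford gates. We then compute the iterated majority, which has a formula of logarithmic depth, by Theorem \ref{thm:threshold}(b). Each Boolean gate is a fixed Clifford+$T$ circuit followed by dephasing, so it errs with probability $O(\delta)$. The result is a single qubit satisfying \eqref{eq:block}. \qed

\section{Conclusions}\label{sec:concl}

We have classified the two-level parametric gates of uniformly initialized adaptive Clifford networks with polylogarithmically many layers. If the gate is Clifford at a nonzero angle, the NTK can be estimated in classical quasi-polynomial time. If it is not, the same task is $\BQP$-complete. In this setting, the existence of nontrivial Clifford points, on which the algorithm of Ref.~\cite{source} is built, is also what classical simulability requires, unless $\BQP$ itself can be simulated in quasi-polynomial time. Clifford encoding and uniform initialization alone do not exclude a quantum advantage.

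Several questions remain. For $\nu(G)=2$ we do not know whether polynomial time suffices, or whether the depth restriction can be removed. Removing it would need more than Fourier sparsity, since alternating $X$ and $Z$ rotations on one qubit already spread the spectrum over exponentially many frequencies. We also do not know whether feedforward can be removed for every $G$ with $\nu(G)=1$, or how to classify the generators with more than two levels.

Finally, our hard networks are worst-case constructions, in which training only adjusts the readout. It would be valuable to find a natural learning problem on which the kernel of a gate without nontrivial Clifford points outperforms classical methods.

\appendix
\section{Results quoted in the proofs}\label{app}

Let $q\ge2$, let $u$ be a complex number, and let $h$ be a complex random variable of mean zero. Then \cite{ricardxu}
\begin{equation}\label{eq:smooth}
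\|u+h\|_q^2\le|u|^2+(q-1)\|h\|_q^2\,.
\end{equation}
Let $h\ge0$ be a bounded function of $d$ independent random variables, and let $\E_j$ average over the $j$-th one. Then \cite[Chapter 4]{blm}
\begin{equation}\label{eq:ent}
\E\Big[h\log\frac h{\E h}\Big]\le\sum_{j=1}^d\E\Big[h\log\frac h{\E_jh}\Big]\,.
\end{equation}

\begin{thm}[Magic state distillation; {\cite{bravyikitaev}, \cite[Theorem 1 and Corollary 2]{reichardt}}]\label{thm:distill}
Let $\rho$ be a fixed pure non-stabilizer state, or a fixed one-qubit state with $\langle X\rangle+\langle Z\rangle>1$, and fix $\epsilon>0$. From any Clifford+$T$ circuit one can construct in polynomial time an adaptive Clifford circuit that consumes polynomially many copies of $\rho$ and reproduces the output distribution within $\epsilon$ in variation distance.
\end{thm}

\begin{thm}[Threshold theorems]\label{thm:threshold}
There is a constant $\eta_0>0$ for which the following hold.
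\begin{enumerate}
\item[(a)] \textup{\cite{aharonov}} From any Clifford+$T$ circuit with one output bit one can construct in polynomial time another Clifford+$T$ circuit, with fresh qubits and without intermediate measurements or classical control, with the following property. If each gate is replaced by a channel within diamond distance $\eta_0$, an iterated majority vote of the output qubits reproduces the output bit within $0.01$ in variation distance.
\item[(b)] \textup{\cite{vonneumann}} A Boolean formula of logarithmic depth can be converted in polynomial time into a formula that, on noiseless inputs, errs with probability at most $0.01$ when each of its gates independently errs with probability at most $\eta_0$, given its inputs.
\end{enumerate}
\end{thm}

\end{document}
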